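# Equilibrium with Narrow Framing: Premium Bounds, Existence, and Non-Existence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Barberis–Huang model of narrow framing, the equation that defines utility can have several solutions when gain-loss utility is negative, which is exactly when framing raises the premium on wealth. We study this model with elasticity of intertemporal substitution at most one, for plans that satisfy a growth bound and utility processes comparable to consumption. Monotonicity and right-continuity in consumption force the greatest solution. Optimality then imposes a restriction that the first-order conditions miss: in a risk-adjusted long-run average, the framing premium cannot exceed the consumption-wealth ratio, whatever the degree of loss aversion. This bound is attained.

We then consider a Lucas economy with bounded dividend growth and some borrowing, in which the tree has negative gain-loss utility at the classical prices. With logarithmic preferences and otherwise arbitrary dividend dynamics, there is a threshold for the weight of gain-loss utility, finite under an explicit condition. Below it there is exactly one equilibrium. Above it there is none, although the first-order conditions remain solvable. With i.i.d. growth, we characterize the stationary equilibria for every risk aversion.

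## 1 Introduction

Barberis, Huang, and Thaler (2006) and Barberis and Huang (2008, 2009) model narrow framing by adding to recursive utility a term for the gains and losses on individual assets. A loss-averse investor with these preferences demands a premium for holding stocks even if they carry little consumption risk. The model is therefore used to explain the equity premium. Applications typically solve the investor's first-order conditions together with market clearing, and treat the solution as an equilibrium.

Guo and He (2021a) found a gap in this procedure. If gain-loss utility is negative and the elasticity of intertemporal substitution (EIS) is at most one, the recursion that defines utility can have no solution or several, even with i.i.d. returns. This case cannot be avoided, because framing raises the premium on the investor's wealth exactly when her gain-loss utility is negative. Two questions follow. What are her preferences in this case? Are the prices computed from her first-order conditions equilibrium prices?

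We address both questions for EIS at most one. We work on an arbitrary filtered probability space, with plans that satisfy a growth bound and with utility processes whose ratio to consumption stays between positive constants. Our first step is to show that only one choice among the solutions is increasing and right-continuous in the scale of consumption. It is the greatest solution (Theorem 1).

We then prove that the premium produced by narrow framing has a ceiling. Let $\mu_t$ be the fraction by which the price of the investor's portfolio falls short of its value under her consumption-based discount factor, and let $c_t$ be her consumption-wealth ratio. If both are constant along an optimal strategy, then
$$\mu\le c .$$
In general, the inequality holds in a long-run average under a risk-adjusted probability (Theorem 2). It does not depend on the weight of gain-loss utility, the degree of loss aversion, or the way gains and losses are evaluated. A companion bound applies to a single asset, however small the position in it (Theorem 3).

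Our main results concern the Lucas (1978) economy. We assume that dividend growth is bounded, that some borrowing is allowed, and that the tree has negative gain-loss utility at the classical prices. For unitary EIS and relative risk aversion degree (RRAD), with no Markov assumption, we prove that the weight $b$ of gain-loss utility has a threshold $b^*\in(0,\infty]$. There is exactly one equilibrium if $b<b^*$. There is no equilibrium of any kind if $b>b^*$, although the first-order conditions have a solution for every $b$ (Theorem 4).

The threshold can be low. Take i.i.d. growth with the two growth rates of Mehra and Prescott (1985), a discount factor of 0.98, and loss aversion of 2.25, and allow stock positions of up to four times savings. Then no equilibrium exists for any $b\ge 0.1$.

For i.i.d. growth and any RRAD, we give a necessary and sufficient test for a stationary solution of the first-order conditions to be an equilibrium, and we show that $\mu=c$ is attained (Theorem 5). Under a further restriction on the parameters, we also exclude non-stationary equilibria when $b$ is large (Theorem 6).

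We do not treat EIS above one, and we do not claim that any particular published calibration fails our test.

Section 2 reviews the literature. Section 3 defines utility, Section 4 gives the bounds, and Section 5 studies equilibrium. Section 6 concludes. All proofs are in the Appendix.

## 2 Literature Review

For the recursive utility of Epstein and Zin (1989), existence and uniqueness are studied by Hansen and Scheinkman (2012), Borovička and Stachurski (2020), Christensen (2022), and Montrucchio and Stanca (2026), among others. The last paper uses the same class of utility processes as we do. None of these papers has a gain-loss term.

The closest work is Guo and He (2021a). On a finite state space, they prove existence, uniqueness, and a verification theorem when gain-loss utility is nonnegative or satisfies their Assumption 3. As they point out, that assumption excludes all negative values when the EIS is at most one, the RRAD is at least one, and the transition matrix is positive. Ren and Stachurski (2020) and O'Neil (2020) also treat narrow framing, under conditions that make the fixed point unique. These papers do not study equilibrium.

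Equilibrium prices are computed from optimality conditions by Barberis and Huang (2008, 2009), De Giorgi and Legg (2012), and Easley and Yang (2015). Guo and He (2021b) respond to the multiplicity by rescaling the gain-loss term, which gives a different model. With preferences of that rescaled type and unitary EIS and RRAD, Guo and He (2017) prove existence and uniqueness of equilibrium with heterogeneous investors. We keep the original preferences. For them, we know of no earlier bound like Theorem 2 and no earlier proof that equilibrium can fail to exist while the first-order conditions are solvable. Table 1 summarizes the comparison.

**Table 1.** Results for the Barberis–Huang preferences.

| | Several utility processes | Optimality | Equilibrium |
|---|---|---|---|
| Barberis and Huang (2008, 2009) | not studied | first-order conditions | computed |
| Guo and He (2021a) | exhibited, then excluded by assumption | among Markov strategies | not studied |
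| This paper (EIS at most one) | resolved by monotonicity and continuity | among adapted strategies | existence criteria and non-existence |

Some of our tools are borrowed. The comparison argument for Theorem 1 is the classical one for increasing concave operators (Krasnosel'skii, 1964; Amann, 1976), which Guo and He (2021a) also use. Christensen (2022, Corollary 3.1) selects an extremal fixed point by stability. Theorem 2 is analogous to the efficiency criterion of Cass (1972), and Theorem 3 has the form of a good-deal bound (Cochrane and Saá-Requejo, 2000).

## 3 Model and the Choice of Utility Process

### 3.1 Model

Fix a probability space with a filtration $\{\mathcal F_t\}_{t\ge0}$, where $\mathcal F_0$ is trivial. Processes are adapted and inequalities hold almost surely. Bounds, suprema, and infima of processes are essential and are taken over all dates.

Fix $\beta\in(0,1)$, an RRAD $\gamma>0$, and an EIS $1/\rho$. **Throughout, $\rho\ge1$.** The utility process solves
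$$U_t=H\big(C_t,\ \mathcal M_t(U_{t+1})+B_t\big),\qquad t\ge0, \tag{1}$$
where $C_t$ is consumption, $B_t$ is gain-loss utility, and
$$H(c,z)=\big[(1-\beta)c^{1-\rho}+\beta z^{1-\rho}\big]^{\frac1{1-\rho}},\qquad \mathcal M_t(X)=u^{-1}\big(\mathbb E_t[u(X)]\big),\quad u(x)=x^{1-\gamma}.$$
For $\rho=1$ we take $H(c,z)=c^{1-\beta}z^\beta$, and for $\gamma=1$ we take $u=\ln$. We set $H(c,z)=0$ for $z\le0$.

A *plan* is a pair $(C,B)$ such that $C>0$, $\mathbb E_t|u(C_{t+1})|<\infty$, and, for some constant $K_0$,
$$\mathcal M_t(C_{t+1})+B_t^+\le K_0C_t,\qquad t\ge 0. \tag{2}$$
A *solution* is a process $U$ that satisfies (1) and for which $U/C$ lies between two positive constants. A *subsolution* is defined in the same way, with $\le$ in (1). A plan is *admissible* if it has a solution. In the finite-state setting of Guo and He (2021a), every positive Markovian solution satisfies the restriction on $U/C$.

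**Example 1.** Let consumption growth be i.i.d. with certainty equivalent $\delta$. Let $B_t=\varpi C_t$ with $\varpi<0$, and suppose $\beta\delta^{1-\rho}<1$. Then $U=fC$, with $f$ constant, is a solution if $f=H(1,\delta f+\varpi)$. Apart from a tangency, this equation has zero or two positive roots (Guo and He, 2021a, Example 1). If consumption is scaled up while $B$ is held fixed, the larger root rises and the smaller root falls. An investor described by the smaller root would prefer to consume less.

### 3.2 The Monotone Selection

A *selection* $\mathcal U$ assigns a solution to every admissible plan. It is *monotone* if $\mathcal U(\lambda C,B)\ge\mathcal U(C,B)$ for all constants $\lambda>1$. It is *right-continuous* if $\mathcal U(\lambda C,B)\to\mathcal U(C,B)$ as $\lambda\downarrow1$.

**Theorem 1.**

*(i) A plan with a subsolution has a greatest solution $\bar U(C,B)$, which dominates every subsolution. In particular, if $(C,B)$ is admissible, so is $(\lambda C,B)$ for $\lambda>1$.*

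*(ii) Every monotone selection agrees with $\bar U$ at each plan $(C,B)$ such that $(\lambda C,B)$ is admissible for some $\lambda\in(0,1)$.*

*(iii) $\bar U$ is the only monotone, right-continuous selection.*

From now on, the investor's utility is $\bar U$. Theorem 5(iv) shows that our test for stationary equilibria rejects a solution of the first-order conditions only when a deviation beats it under every stationary evaluation.

## 4 Portfolio Selection and Bounds on the Premium

### 4.1 Model

From $t$ to $t+1$, the risk-free gross return is $R_{f,t}$, known at $t$, and the risky gross returns are $R_{i,t+1}$, $i=1,\dots,n$. A portfolio $\theta$ in a set $J\subseteq\mathbb R^n$ earns
$$R_{t+1}(\theta)=R_{f,t}+\sum_i\theta_i(R_{i,t+1}-R_{f,t}).$$
It yields gain-loss utility $G_t(\theta)$ per unit of savings, where $G_t$ is any jointly measurable function known at $t$. In Barberis and Huang (2009),
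$$G_t(\theta)=\sum_i b_i\,\mathbb E_t\big[v\big(\theta_i(R_{i,t+1}-R_{f,t})\big)\big],\qquad v(x)=x^+-kx^-,\quad k>1. \tag{3}$$

A *strategy* is a process $(c_t,\theta_t)\in(0,1)\times J$ with $R_{p,t+1}:=R_{t+1}(\theta_t)>0$. Given $W_0>0$, it generates
$$W_{t+1}=(1-c_t)W_tR_{p,t+1},\qquad C_t=c_tW_t,\qquad B_t=(1-c_t)W_tG_t(\theta_t).$$
The strategy is *admissible* if $(C,B)$ is an admissible plan. It is *optimal* if it maximizes $\bar U_0$ among admissible strategies.

Given a solution $U$, put $f=U/C$ and $\Phi=U/W$. Equation (1) becomes
$$\Phi_t=H\big(c_t,(1-c_t)D_t\big),\qquad D_t=m_t+G_t(\theta_t),\qquad m_t=\mathcal M_t(\Phi_{t+1}R_{p,t+1}). \tag{4}$$
Define
$$\mu_t=-\frac{B_t}{\mathcal M_t(U_{t+1})}=1-\frac{D_t}{m_t}<1,\qquad \xi_{t+1}=\Big(\frac{U_{t+1}}{\mathcal M_t(U_{t+1})}\Big)^{1-\gamma}.$$
Then $\mathbb E_t[\xi_{t+1}]=1$. We write $\mathcal M^\xi_t$ for the certainty equivalent under this density.

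The marginal rate of substitution between consumption at $t+1$ and at $t$ is
$$S_{t+1}=H_z(t)\Big(\frac{U_{t+1}}{\mathcal M_t(U_{t+1})}\Big)^{-\gamma}\frac{H_c(t+1)}{H_c(t)},$$
where $H_c(t)$ and $H_z(t)$ are the partial derivatives of $H$ in (1) at date $t$.

**Proposition 1.** *Along an optimal strategy, with $U=\bar U$, the ratio $c_t$ maximizes $c\mapsto H(c,(1-c)D_t)$ and is bounded away from $0$ and $1$. Moreover,*
$$c_t=(1-\beta)f_t^{\rho-1},\qquad \Phi_t=(1-\beta)f_t^{\rho},\qquad S_{t+1}R_{p,t+1}=\frac{\xi_{t+1}}{1-\mu_t}. \tag{5}$$

Thus $\mathbb E_t[S_{t+1}R_{p,t+1}]=1/(1-\mu_t)$, whereas this expectation is one in the classical model. We call $\mu_t$ the *framing premium*. It is positive exactly when $B_t$ is negative.

### 4.2 Bounds

**Theorem 2.** *Along any optimal strategy, the following hold.*

*(i) $\inf(\mu_t-c_t)\le0$. In particular, $\mu\le c$ if both are constant.*

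*(ii) Let $\mathbb Q$ be a probability with density $\xi_1\cdots\xi_T$ on $\mathcal F_T$ for every $T$. (If $\gamma=1$, one may take $\mathbb Q=\mathbb P$.) Then*
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\ln\frac{1-c_t}{1-\mu_t}\le0\qquad\mathbb Q\text{-a.s.}$$

*(iii) $\liminf_{T\to\infty}T^{-1}\ln(S_1\cdots S_TW_T)\le0$, $\mathbb P$-a.s.*

The ratio $(1-c_t)/(1-\mu_t)$ is the elasticity of current utility with respect to a proportional change in next period's utility. Negative gain-loss utility raises this elasticity. If it stays above one, a higher assessment of the future justifies itself, so the solution at hand is not the greatest.

In the classical model, statement (iii) follows from the Euler equation. Here it does not. The first-order conditions can produce finite prices with $\mu>c$, as Section 5 shows.

If the framed asset is a small part of wealth, then $\mu$ is small and Theorem 2 says little. The next bound does not weaken in that case.

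**Theorem 3.** *Let $G_t(\theta)=\sum_j\theta_jg_{j,t}$ on $J$, as in (3) without short sales. Suppose an optimal strategy has $c_t<1/2$ and $\mu_t\ge0$ at all dates. Fix an asset $i$ and put*
$$X_{t+1}=\frac{R_{i,t+1}-R_{f,t}}{R_{p,t+1}},\qquad \alpha_t=\mathbb E_t[\xi_{t+1}X_{t+1}].$$
*Suppose $\alpha_t\in[0,\infty)$ and the first-order condition $m_t\alpha_t+g_{i,t}=0$ holds at all dates. Let $h_t\ge0$ be such that $\theta_t+h_te_i\in J$, $1+h_tX_{t+1}>0$, and $h_t\alpha_t$ is bounded, where $e_i$ is the $i$-th unit vector. Then, at some date and with positive probability,*
$$\mathcal M^\xi_t(1+h_tX_{t+1})-1-\frac{h_t\alpha_t}{2}<\frac{c_t}{1-2c_t}. \tag{6}$$

Neither $b_i$ nor $k$ appears in (6). The investor could double her consumption rate and thereby aim at twice the utility per unit of wealth. This would halve the relative weight of gain-loss utility and make the asset attractive. If the resulting gain always paid for the extra consumption, her original strategy would not be optimal.

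As an approximation only, suppose all quantities are constant and $X$ has a small variance $\sigma^2$ under $\xi$. The left side of (6) is then about $h\alpha/2-\gamma h^2\sigma^2/2$. If the maximizing $h$ is feasible, (6) says that the unexplained Sharpe ratio $\alpha/\sigma$ is at most about $\sqrt{8\gamma c}$.

## 5 Existence and Uniqueness of Equilibrium

### 5.1 Model

There is one tree, which pays the dividend $C_t>0$, and a bond in zero net supply. Write $Y_{t+1}=C_{t+1}/C_t$. The representative investor frames the tree as in (3), with weight $b>0$, and chooses $\theta_t\in J=[0,\bar\theta]$.

**Assumption 1.** There are constants $0<y_-<y_+$ such that $y_-\le Y_t\le y_+$ and $1<\bar\theta<y_+/(y_+-y_-)$. We put $\chi=y_+/y_-$.

An *equilibrium* is a pair of positive processes $(P,R_f)$ such that holding the tree and consuming its dividends is optimal, given $W_0=P_0+C_0$ and $R_{t+1}=(P_{t+1}+C_{t+1})/P_t$. Prices may depend on time and on sunspots.

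The condition $\bar\theta>1$ ensures that no borrowing constraint binds in equilibrium. The upper bound on $\bar\theta$ keeps wealth positive. An equilibrium for a larger set $J$ is also one for a smaller set, so our non-existence results extend to unrestricted trading.

We now state the first-order conditions. For a process $f$ lying between positive constants, put
$$w_t=\frac{f_t^{1-\rho}}{1-\beta},\qquad M_t=\mathcal M_t(f_{t+1}Y_{t+1}),\qquad \Lambda_t=(1-\beta)M_t^{\gamma}\,\mathbb E_t\big[f_{t+1}^{\rho-\gamma}Y_{t+1}^{-\gamma}\big].$$
Let $(F_t,z_t)$ be the unique solution of
$$z_t=\Lambda_tF_t=M_t+b\,\mathbb E_t\big[v(w_{t+1}Y_{t+1}-F_t)\big]. \tag{7}$$
We call $f$ a *candidate* if $f_t=H(1,z_t)$ for all $t$. Its prices are $P_t=(w_t-1)C_t$ and $R_{f,t}=F_t/(w_t-1)$, and its framing premium is $\mu_t=1-z_t/M_t$. A candidate is *valid* if, at these prices, no admissible strategy has utility above $f_0C_0$.

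**Proposition 2.** *Under Assumption 1, the equilibria are exactly the prices of valid candidates. The investor's utility in such an equilibrium is $fC$.*

The following notation involves only primitives. Let $\delta_t=\mathcal M_t(Y_{t+1})$. Let $\hat{\mathbb E}_t$ and $\hat{\mathcal M}_t$ be the expectation and certainty equivalent under the density $(Y_{t+1}/\delta_t)^{1-\gamma}$. Put
$$\hat y_t=1/\hat{\mathbb E}_t[1/Y_{t+1}],\qquad L_t(\mu)=-\mathbb E_t\big[v\big(Y_{t+1}-(1-\mu)\hat y_t\big)\big].$$

In the cases below, $L_t(\mu)$ is proportional to the gain-loss disutility of the tree at premium $\mu$. It is strictly decreasing in $\mu$. If $L_t(0)\ge0$, its zero $\bar\mu_t$ lies in $[0,1-1/\chi]$. This zero is the premium that fully compensates for loss aversion.

For $\phi\ge1$ and $0\le\mu\le\bar\mu_t$, define
$$X^\mu_{t+1}=1-\frac{(1-\mu)\hat y_t}{Y_{t+1}},\qquad r_t(\phi,\mu)=\max_{0\le h\le\bar\theta-1}\frac{\phi\,\hat{\mathcal M}_t(1+hX^\mu_{t+1})-(1+h)\mu}{1-\mu}. \tag{8}$$

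### 5.2 Case of Unitary EIS and RRAD

**Theorem 4.** *Let Assumption 1 hold, let $\rho=\gamma=1$, and suppose $L_t(0)\ge0$ for all $t$.*

*(i) For every $b>0$ there is a greatest candidate $f^b$. No other candidate is valid, so there is at most one equilibrium.*

*(ii) Let $\mu^b$ be the premium of $f^b$. There is no equilibrium if and only if some bounded process $\phi\ge1$ with $\phi_0>1$ satisfies*
$$\phi_t\le r_t\big(\mathcal M_t(\phi_{t+1}),\mu^b_t\big)^\beta,\qquad t\ge0. \tag{9}$$

*(iii) There is $b^*\in(0,\infty]$ such that an equilibrium exists for $b<b^*$ and none exists for $b>b^*$.*

*(iv) The threshold $b^*$ is finite if, with positive probability,*
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\ln\frac{\beta}{1-\bar\mu_t}>0. \tag{10}$$

With i.i.d. growth, (10) reads $\bar\mu>1-\beta$. If $L(0)>0$, it holds for every sufficiently patient investor.

The proof constructs $f^b$ by backward iteration from a constant $\bar f$. The iterates have an economic meaning. End the economy at date $T$, liquidate the tree for $C_T/(1-\beta)$, and let terminal utility be $(1-\beta)\bar fW_T$. Backward induction shows that this economy has a unique equilibrium, given by the iterates. Thus, for $b>b^*$, these finite-horizon equilibria converge to prices at which the infinitely lived investor does not optimize. This contrasts with the convergence that Guo and He (2021a) obtain, at given prices, when utility is unique.

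### 5.3 Case of I.I.D. Dividend Growth

We return to general $\rho\ge1$ and $\gamma>0$, and drop time subscripts from constants.

**Assumption 2.** Each $Y_{t+1}$ is independent of $\mathcal F_t$ and has the law of a variable $Y$. Moreover, $\beta\delta^{1-\rho}<1$ and $L(0)>0$.

An equilibrium is *stationary* if $P_t/C_t$ and $R_{f,t}$ are constant. Put
$$c(\mu)=1-\beta\big(\delta(1-\mu)\big)^{1-\rho},\qquad \mathcal D=\{\mu\in(0,\bar\mu):c(\mu)>0\}.$$
For $\mu\in\mathcal D$, let $f(\mu)$ be the positive root of $f=H(1,\delta(1-\mu)f)$. It equals $(c(\mu)/(1-\beta))^{1/(\rho-1)}$ if $\rho>1$ and $(\delta(1-\mu))^{\beta/(1-\beta)}$ if $\rho=1$. Define
$$\hat b(\mu)=\frac{(1-\beta)f(\mu)^\rho\,\delta\mu}{L(\mu)},\qquad \mu_\#=1-(\beta\delta^{1-\rho})^{1/\rho}. \tag{11}$$
The inequality $\mu\le c(\mu)$ is equivalent to $\mu\le\mu_\#$. Finally, let
$$\Gamma(\phi,\mu)=\Big[c(\mu)+\big(1-c(\mu)\big)\,r(\phi,\mu)^{\frac{1-\rho}{\rho}}\Big]^{\frac{\rho}{1-\rho}},$$
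with $\Gamma=r^\beta$ if $\rho=1$, and let
$$I=\{\mu\in\mathcal D:\ \Gamma(\phi,\mu)<\phi\ \text{ for all }\phi>1\}.$$

**Theorem 5.** *Let Assumptions 1 and 2 hold.*

*(i) The constant candidates are the numbers $f(\mu)$ with $\mu\in\mathcal D$ and $\hat b(\mu)=b$. The stationary equilibria are exactly the prices of those with $\mu\in I$.*

*(ii) The set $I$ is a nonempty interval with left endpoint $0$, and $I\subseteq(0,\mu_\#]$. A stationary equilibrium exists for $b<\sup_I\hat b$, and none exists for $b>\sup_I\hat b$.*

*(iii) There is $\mu_0\in(0,\bar\mu)$, depending only on $\gamma$, $k$, $\bar\theta$, and the law of $Y/\delta$, such that $I=(0,\mu_\#]$ whenever $\mu_\#\le\mu_0$.*

*(iv) Let $\mu\in\mathcal D\setminus I$ and $b=\hat b(\mu)$. At the prices of $f(\mu)$, there is a constant strategy that has a solution proportional to wealth, and every such solution gives initial utility above $f(\mu)C_0$.*

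Rescaling $Y$ and choosing $\beta$ can make $\mu_\#$ as small as we wish without changing $\mu_0$. Part (iii) therefore shows that the bound $\mu\le c$ is attained for every $\rho\ge1$ and $\gamma>0$.

Theorem 5 leaves open the possibility of non-stationary equilibria. The next result excludes them for large $b$.

**Theorem 6.** *Let Assumptions 1 and 2 hold, let $\mu_\#<\bar\mu$, and suppose*
$$1\le\rho\le\gamma,\qquad(\gamma-\rho)\chi+(\rho-1)k\chi^\gamma\le\gamma. \tag{12}$$
*Put $b_\#=\max_{0<\mu\le\mu_\#}\hat b(\mu)$. If $b>b_\#$, there is no equilibrium, stationary or not. If also $\mu_\#\le\mu_0$, an equilibrium exists if and only if $b\le b_\#$.*

If $c(\bar\mu)>0$, as is always the case for $\rho=1$, then $\hat b$ maps $\mathcal D$ onto $(0,\infty)$. The first-order conditions then have a stationary solution for every $b$, including those for which there is no equilibrium.

### 5.4 A Numerical Example

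Let $\rho=\gamma=1$, $\beta=0.98$, and $\bar\theta=4$. Let $k=2.25$, the estimate of Tversky and Kahneman (1992). Let growth be i.i.d. and equal to $1.054$ or $0.982$ with equal probabilities. These are the two growth rates of Mehra and Prescott (1985). To the digits shown,
$$\delta=1.017363,\qquad\hat y=1.016727,\qquad\bar\mu=0.01237.$$

At $\mu=0.0105$ we find $L(\mu)=0.003083$, $f(\mu)=1.3858$, and $\hat b(\mu)=0.0960$. The variable $X^\mu$ equals $0.045492$ or $-0.024492$. Taking $\phi=2$ and $h=3$ in (8) gives
$$r(2,\mu)\ge\frac{2\times1.026144-4\times0.0105}{0.9895}>2.0316,\qquad\Gamma(2,\mu)>2.002.$$
Hence $0.0105\notin I$, and Theorem 5(ii) gives $I\subseteq(0,0.0105)$.

On $(0,0.0105]$, the function $\hat b$ is increasing, because $\mu(1-\mu)^{49}$ increases and $L$ decreases. So $\hat b<0.1$ on $I$. By Theorem 4(i), any equilibrium comes from $f^b$, which is constant by its construction. We conclude that **this economy has no equilibrium for any $b\ge0.1$.** Here $\bar\mu<1-\beta$, so the exact test is strictly stronger than the bound $\mu\le c$.

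For a second example, let $\rho=\gamma=1.5$, let $Y$ equal $1.11$ or $0.93$ with equal probabilities, and keep the other parameters. Then (12) holds, $\mu_\#\approx0.018$, $\bar\mu\approx0.023$, and $c(\bar\mu)\approx0.016$. There is a candidate for every $b$, but by Theorem 6 there is no equilibrium for $b>b_\#$.

## 6 Conclusion

For EIS at most one, the Barberis–Huang recursion has exactly one monotone, right-continuous interpretation on the plans we considered. Under it, the first-order conditions do not characterize optimality. In particular, the long-run framing premium is bounded by the consumption-wealth ratio.

In the Lucas economies of Theorems 4(iv) and 6, raising the weight of gain-loss utility eventually destroys equilibrium. Prices computed from the first-order conditions therefore need a further check, and Theorems 4(ii) and 5(i) give exact ones.

## Appendix A. Proofs

The operator $\mathcal M_t$ is strictly increasing, superadditive, and homogeneous with respect to positive $\mathcal F_t$-measurable factors. It also satisfies $\mathcal M_t(U_{t+1}X)=\mathcal M_t(U_{t+1})\mathcal M_t^\xi(X)$. On $(0,\infty)^2$, the aggregator $H$ is concave and homogeneous, with
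$$H_c=(1-\beta)(H/c)^\rho,\qquad H_z=\beta(H/z)^\rho.$$
For a given plan, we write $(\mathbb TV)_t=H(C_t,\mathcal M_t(V_{t+1})+B_t)$.

**Proof of Theorem 1.** (i) Because $\rho\ge1$, we have $H(1,z)/z\to0$ as $z\to\infty$. Choose $K$ such that $H(1,K_0(x+1))<x$ for all $x\ge K$. If $V$ is a subsolution and $x=\sup V/C$, then (2) gives $x\le H(1,K_0(x+1))$. So $V\le KC$.

The iterates $\mathbb T^n(KC)$ decrease and dominate every subsolution. They therefore lie between two positive multiples of $C$. By conditional dominated convergence, their limit is a solution. Finally, a solution for $(C,B)$ is a subsolution for $(\lambda C,B)$ when $\lambda>1$.

(ii) Put $V=\mathcal U(\lambda C,B)$, $U=\mathcal U(C,B)\ge V$, and $\bar U=\bar U(C,B)$. Since $V/C$ is bounded away from zero, so is $(\mathcal M_t(V_{t+1})+B_t)/C_t$. The difference $H(1,z)-H(\lambda,z)$ is positive and increasing in $z>0$. Hence $\mathbb TV\ge V+\eta C$ for some $\eta>0$, where $\mathbb T$ belongs to $(C,B)$.

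Let $s$ be the largest number in $[0,1]$ with $U\ge(1-s)V+s\bar U$. Monotonicity and concavity give
$$U=\mathbb TU\ge(1-s)\mathbb TV+s\bar U\ge(1-s)V+s\bar U+(1-s)\eta C.$$
Since $\bar U-V\le KC$, this contradicts the maximality of $s$ unless $s=1$.

(iii) By (i), $\bar U$ is monotone. As $\lambda\downarrow1$, the processes $\bar U(\lambda C,B)$ decrease to a solution for $(C,B)$ that dominates $\bar U(C,B)$, and so equals it. Conversely, by (ii), a monotone selection agrees with $\bar U$ at $(\lambda C,B)$ for all $\lambda>1$. Let $\lambda\downarrow1$. $\square$

**Lemma 1.** *If $V$ is a subsolution for a plan and $V_0\ge\bar U_0$, then $V=\bar U$. In particular, a subsolution for the plan of any strategy is a solution if its initial value is at least the optimal utility.*

*Proof.* We have $V\le\bar U$, so $V_0=\bar U_0$. If $V_t=\bar U_t$, then $(\mathbb T\bar U)_t=V_t\le(\mathbb TV)_t$. Strict monotonicity gives $V_{t+1}=\bar U_{t+1}$. $\square$

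**Proof of Proposition 1.** For $D>0$, the function $c\mapsto H(c,(1-c)D)$ is strictly concave. Its maximizer is interior and is characterized by $H_c=DH_z$. By Euler's identity, this is equivalent to $H_c=H$.

Let $c'_t$ be the point nearest to the maximizer for $D_t$ among the points $c'$ for which $c'/c_t$ and $(1-c')/(1-c_t)$ lie in $[1/2,2]$. The strategy $(c',\theta)$ generates a plan, since the constant in (2) grows by a factor of at most 8. If $W'$ is its wealth, then $\Phi W'$ is a subsolution, with strict inequality wherever $c_t$ is not the maximizer. By Lemma 1, $c_t$ is the maximizer.

Thus $H_c(t)=\Phi_t$ and $H_z(t)=\Phi_t/D_t$, which gives (5). Since $f$ is bounded away from zero, so is $c$. Put $Z_t=\mathcal M_t(U_{t+1})+B_t$. Then $1-c_t=\beta(U_t/Z_t)^{\rho-1}$, and $Z/U$ is bounded by (2). So $1-c$ is bounded away from zero. $\square$

**Proof of Theorem 2.** We use the following inequality. If $0\le x\le\eta$, a certainty equivalent $\mathcal M$ with RRAD $\gamma$ satisfies
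$$\mathcal M(1+x)\ge1+(1+\eta)^{-\gamma}\,\mathbb E[x]. \tag{13}$$
Indeed, let $\tilde u(s)=\int_1^s y^{-\gamma}dy$. Then $\tilde u(1+x)\ge(1+\eta)^{-\gamma}x$ and $\tilde u(\mathcal M)\le\mathcal M-1$.

*Part One: a maximality property.* Let $q\in(0,1)$, and let $e$ be a process with values in $[0,1]$ such that
$$e_t\le q\,\frac{1-c_t}{1-\mu_t}\,\mathbb E_t[\xi_{t+1}e_{t+1}]. \tag{14}$$
We claim that $e=0$.

Choose $\eta>0$ with $(1+\eta)^{-\gamma-\rho}\ge q$. Put
$$\epsilon=\eta(1+\eta)^{-\rho}\inf(1-c_t),\qquad V=(1+\epsilon e)U,\qquad x_t=\frac{(1+\eta)^\rho\epsilon e_t}{1-c_t}\le\eta.$$
Since $\mathcal M_t(U_{t+1})=Z_t/(1-\mu_t)$, inequalities (13) and (14) give
$$\mathcal M_t(V_{t+1})+B_t\ge Z_t\Big(1+\frac{(1+\eta)^{-\gamma}\epsilon\,\mathbb E_t[\xi_{t+1}e_{t+1}]}{1-\mu_t}\Big)\ge Z_t(1+x_t).$$
By (5), the ratio $H(C_t,Z_t(1+x_t))/U_t$ is the certainty equivalent, with RRAD $\rho$, of a lottery paying $1$ with probability $c_t$ and $1+x_t$ otherwise. A second use of (13) gives
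$$(\mathbb TV)_t\ge U_t\big(1+(1+\eta)^{-\rho}(1-c_t)x_t\big)=V_t.$$
So $V$ is a subsolution. Because $U$ is the greatest solution, $e=0$.

*Part Two: the three statements.* If $\mu_t-c_t\ge d>0$ at all dates, then $e\equiv1$ satisfies (14) with $q=1/(1+d)$. This contradiction proves (i).

Let $(\tilde{\mathbb P},\ell)$ be $(\mathbb Q,\xi)$ for (ii) and $(\mathbb P,1)$ for (iii). Put
$$n_{t+1}=q\,\frac{1-c_t}{1-\mu_t}\,\frac{\xi_{t+1}}{\ell_{t+1}},\qquad \Pi_t=\inf_{T\ge t}\prod_{s=t+1}^{T}n_s\in[0,1],$$
where the infimum is taken along each path and the empty product is one. Since $\Pi_t\le n_{t+1}\Pi_{t+1}$, the process $e_t=\tilde{\mathbb E}_t[\Pi_t]$ satisfies (14). Hence $\Pi_0=0$, $\tilde{\mathbb P}$-a.s.

All factors $n_s$ are positive, so $\liminf_TT^{-1}\sum_{s\le T}\ln n_s\le0$. Let $q\uparrow1$ along a sequence. This gives (ii). It also gives (iii), because (5) implies
$$\prod_{t<T}\frac{1-c_t}{1-\mu_t}\,\xi_{t+1}=S_1\cdots S_T\,\frac{W_T}{W_0}.\qquad\square$$

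**Proof of Theorem 3.** Let $N_t$ be the left side of (6), and suppose that $N_t\ge c_t/(1-2c_t)$ at all dates. Consider the strategy $c'=2c$, $\theta'=\theta+he_i$. We have
$$G_t(\theta'_t)=-m_t(\mu_t+h_t\alpha_t)\le0,$$
$$\mathcal M_t\big(\Phi_{t+1}R_{t+1}(\theta'_t)\big)=m_t\mathcal M^\xi_t(1+h_tX_{t+1})\in\big[m_t,\ m_t(1+h_t\alpha_t)\big].$$
By Proposition 1 and (2), $m$ is bounded, and $c$ and $\Phi$ lie between positive constants. So $(c',\theta')$ generates a plan.

Since $\mu_t\ge0$ and $N_t\ge0$,
$$\mathcal M_t\big(2\Phi_{t+1}R_{t+1}(\theta'_t)\big)+G_t(\theta'_t)=2m_t\Big(1+N_t-\frac{\mu_t}2\Big)\ge2D_t(1+N_t)\ge2D_t\,\frac{1-c_t}{1-2c_t}.$$
By (4) and the homogeneity of $H$, the process $2\Phi W'$ is a subsolution. The new strategy thus has at least twice the optimal utility, a contradiction. $\square$

**Proof of Proposition 2.** Consider an equilibrium and put $f=\bar U/C$. Proposition 1 gives $W_t/C_t=w_t$ and shows that $R_{t+1}$ lies between positive constants. Since $D_t>0$ and $v(x)\le x$, we have $R_{f,t}<\mathbb E_t[R_{t+1}]+m_t/b$, so $R_f$ is bounded. Hence portfolios in a fixed neighborhood of $1$, combined with the same $c$, generate plans.

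By Lemma 1, no such portfolio raises $\mathcal M_t(\Phi_{t+1}R_{t+1}(\theta))+G_t(\theta)$ above $D_t$ on an event of positive probability. The derivative at $\theta=1$ therefore vanishes:
$$m_t\,\mathbb E_t\big[\xi_{t+1}(1-R_{f,t}/R_{t+1})\big]+b\,\mathbb E_t\big[v(R_{t+1}-R_{f,t})\big]=0.$$
Multiply by $P_t/C_t$ and put $F_t=R_{f,t}P_t/C_t$. Since
$$\Lambda_t=M_t\,\mathbb E_t\big[\xi_{t+1}/(w_{t+1}Y_{t+1})\big], \tag{15}$$
we obtain (7), with $z_t=Z_t/C_t$. So $f$ is a candidate, and it is valid by optimality.

Conversely, let $f$ be a candidate. The identity $f_t=H(1,z_t)$ implies $z_t>0$ and $w_t>1$, so its prices are positive. Holding the tree generates a plan with solution $fC$. If $f$ is valid, this strategy is optimal, and $\bar U=fC$ by Lemma 1. $\square$

**Preliminaries for Theorems 4 and 5.** Consider a candidate in one of two cases: either $\rho=\gamma=1$, or Assumption 2 holds and $f$ is constant. In both, $w$ is constant and $\xi_{t+1}=(Y_{t+1}/\delta_t)^{1-\gamma}$. By (15), $\Lambda_t=M_t/(w\hat y_t)$. So (7) becomes
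$$z_t=(1-\mu_t)M_t,\qquad F_t=(1-\mu_t)w\hat y_t,\qquad\mu_tM_t=b\,w\,L_t(\mu_t). \tag{16}$$
If $L_t(0)\ge0$, the last equation has a unique root. This root lies in $[0,\bar\mu_t]$ and is continuous and nondecreasing in $b/M_t$. If $L_t(0)>0$, it lies in $(0,\bar\mu_t)$.

Let $\Phi$, $m$, and $D$ be as in (4) for the solution $fC$. At the candidate's prices,
$$R_{t+1}(1+h)=R_{t+1}\,(1+hX^{\mu_t}_{t+1}),\qquad G_t(1+h)=-(1+h)\mu_tm_t,$$
where the left side of the first identity is the return of the portfolio $\theta=1+h$. Let $\phi$ lie between positive constants, and let it be constant in the second case. Then, for $\theta=1+h$,
$$\mathcal M_t\big(\phi_{t+1}\Phi_{t+1}R_{t+1}(\theta)\big)+G_t(\theta)=D_t\,\frac{\mathcal M_t(\phi_{t+1})\,\hat{\mathcal M}_t(1+hX^{\mu_t}_{t+1})-(1+h)\mu_t}{1-\mu_t}. \tag{17}$$
By Assumption 1, $1+hX^\mu_{t+1}$ lies between positive constants for $h\in[-1,\bar\theta-1]$ and $\mu\in[0,\bar\mu_t]$. So every strategy with constant $c$ generates a plan.

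Put $\psi(D)=\max_cH(c,(1-c)D)$. The candidate's ratio $c=1/w$ satisfies $H_c=\Phi_t$, so it attains this maximum at $D_t$, and $\Phi_t=\psi(D_t)$. For $\rho>1$, direct maximization gives
$$\psi(D)^{\frac{1-\rho}\rho}=(1-\beta)^{1/\rho}+\beta^{1/\rho}D^{\frac{1-\rho}\rho}.$$
It follows that, for $r>0$,
$$\frac{\psi(rD_t)}{\psi(D_t)}=\Big[c+(1-c)r^{\frac{1-\rho}\rho}\Big]^{\frac\rho{1-\rho}}. \tag{18}$$
For $\rho=1$, the ratio is $r^\beta$.

**Lemma 2.** *The maximum in (8) is unchanged if $h$ ranges over $[-1,\bar\theta-1]$. The function $r_t$ is nondecreasing in $\phi$ and in $\mu$, and*
$$1\le r_t(\phi,\mu)\le1+(\phi-1)\frac{1+\bar\theta\mu}{1-\mu}.$$

*Proof.* Write the ratio in (8) as $1+N(h,\mu)/(1-\mu)$, where
$$N(h,\mu)=\phi\,\hat{\mathcal M}_t(1+hX^\mu)-1-h\mu.$$
Since $\hat{\mathbb E}_t[X^\mu]=\mu$, Jensen's inequality gives $N(h,\mu)\le(\phi-1)(1+h\mu)$, with equality at $h=0$. This proves the first claim and the bounds. Monotonicity in $\phi$ is clear.

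For $h\ge0$, put $Q=1+hX^\mu$. Then
$$\partial_\mu\hat{\mathcal M}_t(Q)=h\,\hat{\mathcal M}_t(Q)^\gamma\,\hat{\mathbb E}_t\big[Q^{-\gamma}\hat y_t/Y_{t+1}\big]\ge h\,\hat{\mathcal M}_t(Q)^\gamma\,\hat{\mathbb E}_t[Q^{-\gamma}]\ge h.$$
The first inequality holds because $Q^{-\gamma}$ and $\hat y_t/Y_{t+1}$ are both nonincreasing in $Y_{t+1}$, and the latter has mean one. The second is the power mean inequality. Since $\phi\ge1$, the function $N(h,\cdot)$ is nondecreasing. Its maximum over $h$ is nonnegative, so $r_t$ is nondecreasing in $\mu$. $\square$

**Proof of Theorem 4.** (i) By (16), the candidates are the fixed points of
$$(\mathbb S_bf)_t=\big((1-\mu_t)M_t\big)^\beta,$$
where $M_t=\mathcal M_t(f_{t+1}Y_{t+1})$ and $\mu_t$ is the root in (16). This operator is nondecreasing in $f$, nonincreasing in $b$, and continuous along monotone sequences that lie between positive constants.

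Put $\underline f=(y_-/\chi)^{\beta/(1-\beta)}$ and $\bar f=y_+^{\beta/(1-\beta)}$. Because $1/\chi\le1-\mu_t\le1$, the operator maps $[\underline f,\bar f]$ into itself, and every candidate lies in this interval. Hence $f^b=\lim_n\mathbb S_b^n\bar f$ is the greatest candidate. It is nonincreasing in $b$, so $\mu^b$ is nondecreasing in $b$.

Now let $f$ be a valid candidate with premium $\mu$. From $f\le f^b$ we get $\mu\ge\mu^b$. At the prices of $f$, the gain-loss utility from holding the tree therefore satisfies
$$B_t/C_t=-bwL_t(\mu_t)\ge-bwL_t(\mu_t^b).$$
So $f^bC$ is a subsolution for the equilibrium plan. By Proposition 2 and Theorem 1, $f\ge f^b$.

(ii) Work at the prices of $f^b$. Suppose an admissible strategy has utility $\Phi'W'$ with $\Phi'_0>\Phi_0$. The process $\Phi'$ is bounded, so $\phi=\max(1,\Phi'/\Phi)$ is bounded. By (4), (17), (18), and Lemma 2, $\phi$ satisfies (9).

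Conversely, let $\phi$ satisfy (9). Let $h_t$ be a measurable maximizer in (8) at $(\mathcal M_t(\phi_{t+1}),\mu_t^b)$. The strategy $(1-\beta,1+h_t)$ has the subsolution $\phi\Phi W'$. Since $\phi_0>1$, the candidate $f^b$ is not valid.

(iii) By Lemma 2 and the monotonicity of $\mu^b$, a process that satisfies (9) for one $b$ does so for all larger $b$. This gives the threshold.

By (16), $\mu_t^b\le bwL_t(0)/(\underline fy_-)$, which tends to zero uniformly as $b\downarrow0$. For small $b$, there is thus $q<1$ such that $\beta(1+\bar\theta\mu^b_t)/(1-\mu^b_t)\le q$ at all dates. Inequality (9), Lemma 2, and $(1+x)^\beta\le1+\beta x$ then give
$$\sup\phi-1\le q(\sup\phi-1).$$
So $\phi\equiv1$, and $b^*>0$.

(iv) The slope of $v$ is at least one, so $L_t(\mu)\ge y_-(\bar\mu_t-\mu)$ for $\mu\le\bar\mu_t$. By (16),
$$0\le\bar\mu_t-\mu^b_t\le\frac{\bar fy_+}{bwy_-}.$$
Hence $\ln(1-\mu_t^b)\to\ln(1-\bar\mu_t)$ uniformly as $b\to\infty$. For large $b$, inequality (10) therefore holds with positive probability when $\bar\mu$ is replaced by $\mu^b$. Since $1-c_t=\beta$, Theorem 2(ii) shows that $f^b$ is not valid. $\square$

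**Proof of Theorem 5.** (i) For constant $f$ we have $M=f\delta$. Then (16) and $f=H(1,z)$ give the stated description of the constant candidates. In a stationary equilibrium, $B_t/C_t$ is constant. The iterates $\mathbb T^n(KC)$ are then constant multiples of $C$, and so is $\bar U$. It remains to decide which constant candidates are valid.

Suppose $\Gamma(\phi,\mu)\ge\phi$ for some $\phi>1$. Take the constant strategy whose portfolio attains the maximum in (8) and whose consumption attains $\psi(rD)$. By (17) and (18), it has the subsolution $\phi\Phi W'$. So the candidate is not valid.

Conversely, suppose an admissible strategy has utility $\Phi'W'$ with $\Phi'_0>\Phi$. Then $\phi=\sup\Phi'/\Phi$ is finite and exceeds one. By (17), (18), and Lemma 2, $\Phi'_t\le\Gamma(\phi,\mu)\Phi$ at all dates. Hence $\phi\le\Gamma(\phi,\mu)$.

(ii) and (iii) Since $L(0)>0$, the variable $Y$ is not constant, and neither is $X^\mu$. With $Q=1+hX^\mu$, the second derivative of $\hat{\mathcal M}(Q)$ in $h$ equals $-\gamma\hat{\mathcal M}(Q)$ times the variance of $X^\mu/Q$ under an equivalent probability. It is negative and continuous in $(h,\mu)$. By compactness, there is $A>0$ such that
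$$\hat{\mathcal M}(1+hX^\mu)\le1+h\mu-Ah^2,\qquad0\le h\le\bar\theta-1,\quad0\le\mu\le\bar\mu. \tag{19}$$
Put $\mu_0=\min(2A,\bar\mu/2)$. It depends only on the stated quantities.

Let $0<\mu\le\min(\mu_0,\mu_\#)$. Then $\mu\le c:=c(\mu)$ and $\mu\in\mathcal D$. For $\phi>1$, put $s=1-1/\phi$. By (19),
$$\frac{r(\phi,\mu)}\phi\le1+\frac{s\mu+\max_h(s\mu h-Ah^2)}{1-\mu}\le1+\frac\mu{1-\mu}\Big(s+\frac{s^2}2\Big).$$
Now $(1-c)\mu/(1-\mu)\le c$ and $s+s^2/2<\ln\phi$. Therefore $(1-c)\ln(r/\phi)<c\ln\phi$, that is, $r^{1-c}<\phi$. The power mean inequality gives $\Gamma\le r^{1-c}$. So $\mu\in I$.

Theorem 2(i), applied with $b=\hat b(\mu)$, gives $I\subseteq(0,\mu_\#]$. This proves (iii).

The function $c(\mu)$ is nonincreasing, and $r\ge1$ is nondecreasing in $\mu$. So $\Gamma(\phi,\cdot)$ is nondecreasing, and $I$ is an interval with left endpoint $0$. Finally, $\hat b$ is positive and continuous and tends to zero at $0$. Hence $\hat b(I)$ is also an interval with left endpoint $0$. This proves (ii).

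(iv) Take $\phi$ and the constant strategy $(c',1+h)$ from the proof of (i). The derivative in $h$ of the numerator in (8) is $(\phi-1)\mu>0$ at $h=0$, so the maximizer satisfies $h>0$. For this strategy, the solutions $xW'$ with constant $x>0$ are the fixed points of
$$V(x)=H\big(c',(1-c')[x\,\mathcal M(R(\theta'))+G(\theta')]\big),\qquad\theta'=1+h.$$
The greatest solution has this form, as in (i).

The function $V$ is concave where it is positive, so $\{x>0:V(x)\ge x\}$ is an interval. It contains $\phi\Phi$. It does not contain $\Phi$, because (17) and (19) give $V(\Phi)<\psi(D)=\Phi$. So every positive fixed point exceeds $\Phi$. $\square$

**Proof of Theorem 6.** Let $b>b_\#$, and suppose $f$ is a valid candidate. Put $\bar f=\sup f$. Let $\bar w$, $\bar M$, $\bar\Lambda$, $\bar F$, and $\bar z$ be the quantities in (7) computed with $f_{t+1}\equiv\bar f$. As in (16), $\bar z=(1-\nu)\delta\bar f$, where $\nu\in(0,\bar\mu)$ satisfies
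$$b=(1-\beta)\bar f^{\rho}\,\delta\nu/L(\nu). \tag{20}$$

*Part One: $z_t\le\bar z$ at all dates.* Let $\omega=k$ on $\{\bar wY_{t+1}<\bar F\}$ and $\omega=1$ elsewhere. Then $v(x)\le\omega x$ for all $x$, with equality at $x=\bar wY_{t+1}-\bar F$. Substituting this and $F_t=z_t/\Lambda_t$ in (7) gives
$$z_t\le\frac{\Lambda_tM_t+b\,\mathbb E[\omega]\,N_t}{\Lambda_t+b\,\mathbb E[\omega]},\qquad N_t:=\Lambda_t\,\frac{\mathbb E_t[\omega w_{t+1}Y_{t+1}]}{\mathbb E[\omega]}. \tag{21}$$
Equality holds for the barred quantities. Since $\bar z<\bar M$, this implies $\bar N<\bar M$.

We claim that $N_t\le\bar N$. If $\gamma=1$, then $\rho=1$ and $N_t/\bar N=M_t/\bar M\le1$. If $\gamma>1$, put
$$x=(f_{t+1}/\bar f)^{1-\gamma}-1\ge0,\qquad p=\frac{\gamma-\rho}{\gamma-1}\in[0,1].$$
Let $\zeta$, $\zeta'$, and $\zeta''$ be the probability densities proportional to $Y_{t+1}^{1-\gamma}$, $Y_{t+1}^{-\gamma}$, and $\omega Y_{t+1}$, respectively. Then
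$$\frac{N_t}{\bar N}=\big(1+\mathbb E_t[\zeta x]\big)^{-\frac\gamma{\gamma-1}}\ \mathbb E_t\big[\zeta'(1+x)^p\big]\ \mathbb E_t\big[\zeta''(1+x)^{1-p}\big].$$
By Jensen's inequality and the inequality between geometric and arithmetic means, the product of the last two factors is at most $1+\mathbb E_t[(p\zeta'+(1-p)\zeta'')x]$. We have $\zeta'\le\chi\zeta$ and $\zeta''\le k\chi^\gamma\zeta$. So (12) bounds this product by
$$1+\frac\gamma{\gamma-1}\,\mathbb E_t[\zeta x]\le\big(1+\mathbb E_t[\zeta x]\big)^{\frac\gamma{\gamma-1}},$$
which proves the claim.

Since $w_{t+1}\ge\bar w$, the claim implies $\Lambda_t\le\bar\Lambda$. Also $M_t\le\bar M$. In the fraction in (21), first replace $M_t$ and $N_t$ by $\bar M$ and $\bar N$, and then replace $\Lambda_t$ by $\bar\Lambda$. Neither step lowers the fraction, the second because $\bar M>\bar N$. Hence $z_t\le\bar z$.

*Part Two: a larger subsolution.* Part One gives $\bar f\le H(1,(1-\nu)\delta\bar f)$. This forces $c(\nu)>0$ and $\bar f\le f(\nu)$. By (11) and (20), $\hat b(\nu)\ge b>b_\#$, so $\nu>\mu_\#$. Consequently,
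$$\delta H_z(1,\bar z)\ge\delta\beta(\bar f/\bar z)^\rho=\beta\delta^{1-\rho}(1-\nu)^{-\rho}>1.$$
Choose $\eta>0$ with $\delta H_z(1,\bar z+\eta\delta)\ge1$. By concavity and $z_t\le\bar z$, we have $H(1,z_t+\eta\delta)\ge f_t+\eta$. By superadditivity, $\mathcal M_t((f_{t+1}+\eta)Y_{t+1})\ge M_t+\eta\delta$. Thus $(f+\eta)C$ is a subsolution for the equilibrium plan. This contradicts $\bar U=fC$.

If $\mu_\#\le\mu_0$, Theorem 5(iii) gives $\hat b(I)=(0,b_\#]$. So an equilibrium exists for every $b\le b_\#$. $\square$

## References

Amann, H. (1976). Fixed point equations and nonlinear eigenvalue problems in ordered Banach spaces. *SIAM Review* 18.

Barberis, N., and M. Huang (2008). The loss aversion/narrow framing approach to the equity premium puzzle. In R. Mehra (ed.), *Handbook of the Equity Risk Premium*. Elsevier.

Barberis, N., and M. Huang (2009). Preferences with frames: A new utility specification that allows for the framing of risks. *Journal of Economic Dynamics and Control* 33.

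Barberis, N., M. Huang, and R. Thaler (2006). Individual preferences, monetary gambles, and stock market participation: A case for narrow framing. *American Economic Review* 96.

Borovička, J., and J. Stachurski (2020). Necessary and sufficient conditions for existence and uniqueness of recursive utilities. *Journal of Finance* 75.

Cass, D. (1972). On capital overaccumulation in the aggregative, neoclassical model of economic growth: A complete characterization. *Journal of Economic Theory* 4.

Christensen, T. (2022). Existence and uniqueness of recursive utilities without boundedness. *Journal of Economic Theory* 200.

Cochrane, J., and J. Saá-Requejo (2000). Beyond arbitrage: Good-deal asset price bounds in incomplete markets. *Journal of Political Economy* 108.

De Giorgi, E., and S. Legg (2012). Dynamic portfolio choice and asset pricing with narrow framing and probability weighting. *Journal of Economic Dynamics and Control* 36.

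Easley, D., and L. Yang (2015). Loss aversion, survival and asset prices. *Journal of Economic Theory* 160.

Epstein, L., and S. Zin (1989). Substitution, risk aversion, and the temporal behavior of consumption and asset returns: A theoretical framework. *Econometrica* 57.

Guo, J., and X. D. He (2017). Equilibrium asset pricing with Epstein-Zin and loss-averse investors. *Journal of Economic Dynamics and Control* 76.

Guo, J., and X. D. He (2021a). Recursive utility with investment gains and losses: Existence, uniqueness, and convergence. arXiv:2107.05163.

Guo, J., and X. D. He (2021b). A new preference model that allows for narrow framing. *Journal of Mathematical Economics* 95.

Hansen, L., and J. Scheinkman (2012). Recursive utility in a Markov environment with stochastic growth. *Proceedings of the National Academy of Sciences* 109.

Krasnosel'skii, M. (1964). *Positive Solutions of Operator Equations*. Noordhoff.

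Lucas, R. (1978). Asset prices in an exchange economy. *Econometrica* 46.

Mehra, R., and E. Prescott (1985). The equity premium: A puzzle. *Journal of Monetary Economics* 15.

Montrucchio, L., and L. Stanca (2026). Uniqueness of recursive utility with unbounded consumption and non-expected utility. arXiv:2610.03157.

O'Neil, F. (2020). Existence and uniqueness of recursive utility models in $L_p$. arXiv:2005.07067.

Ren, G., and J. Stachurski (2020). Dynamic programming with recursive preferences: Optimality and applications. arXiv:1812.05748.

Tversky, A., and D. Kahneman (1992). Advances in prospect theory: Cumulative representation of uncertainty. *Journal of Risk and Uncertainty* 5.
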